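\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Content Resolution with the Best Replacement Policy: How Much Control Traffic Is Unavoidable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that resolves the misses of a cache learns what enters the cache, but not what leaves it. We ask how many further bits it needs when the replacement policy is designed together with the update protocol. In our model the controller sees misses but not hits, the two sides share a random seed, messages are self-delimiting, and requests come from an oblivious adversary. For a cache of size $k$, a competitive ratio $r$ at least twice the optimal ratio $H_k$, and at most $d$ wrong entries at the controller, the optimal number of bits per miss of the offline optimum is
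\[
\frac{1}{2\ln 2}\ln_+^2\frac{k}{r(1+rd)}+O(\ln k\,\ln\ln k).
\]
For $d=0$ this holds down to $r=H_k$.

The first permitted error turns $r$ into $r^2$, because it lets the cache signal through its own misses. With no control messages at all, the best ratio is $\Theta(k)$ for an exact controller, and $\sqrt k$ up to logarithmic factors if one entry may be wrong.
\end{abstract}

\section{Introduction}

A network of caches has a forwarding plane, which stores content, and a control plane, which locates it. In resolution-based architectures the second task belongs to a Content Resolution System (CRS), which keeps a view of each cache. Azimdoost, Westphal and Sadjadpour \cite{AWS} studied the traffic needed to hold this view within a given distortion. They fix the replacement policy, so the cache is a given random source whose changes have to be reported.

The source, however, is ours to design. Suppose the CRS receives the requests that the cache cannot serve, as it must in order to resolve them. It can then follow a FIFO cache without any updates, since FIFO ignores hits. But FIFO can miss $k$ times as often as the offline optimum, where $k$ is the cache size. The best randomized policies lose only a factor $H_k=\sum_{i\le k}1/i$, and they rely on the hits, which the CRS does not see. This suggests a question: \emph{how many bits must a good cache send to its controller, whatever its policy?}

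We answer it for worst-case requests fixed in advance, with shared randomness and self-delimiting messages. Write $\ln_+x=\max(\ln x,0)$. The contributions are the following.

\begin{itemize}
\item We find the trade-off between control traffic, competitive ratio $r\ge2H_k$ and the number $d$ of wrong entries, including the leading constant (Theorem~\ref{thm:main}). The optimal number of bits per offline miss is
\begin{equation}\label{eq:main}
\frac{1}{2\ln 2}\ln_+^2\frac{k}{r(1+rd)}+O(\ln k\,\ln\ln k).
\end{equation}
The lower bound covers all policies and all encodings in the model.
\item We show that a single wrong entry lowers the best ratio achievable without messages from $\Theta(k)$ to $\sqrt k$, up to logarithmic factors (Theorem~\ref{thm:silent}).
\item When a download costs as much as $w\ge1$ control bits and $d\le k^{1-\epsilon}$, we show that the best ratio for the total cost is $\Theta(\log k+(\log^2k)/w)$ (Theorem~\ref{thm:cost}).
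\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} gives the model and the lower bound, and Section~\ref{sec:protocols} gives the matching protocols. Section~\ref{sec:cost} treats the total cost, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:related}

The information-theoretic study of protocol overhead goes back to Gallager \cite{Gallager}, and \cite{AWS} brought it to content resolution. Summary Cache \cite{Fan} advertises cache contents with Bloom filters. Cohen, Einziger and Scalosub \cite{CES} tune such advertisements to a bandwidth budget. The three caching papers take the replacement policy as given.

In paging, the best deterministic ratio is $k$, attained by FIFO and LRU \cite{ST}. The best randomized ratio is $H_k$ \cite{Fiat,MS}. These results give two points in our problem: ratio $k$ with no bits, and ratio $H_k$ with $H_k\lceil\log_2k\rceil$ bits per offline miss, by naming each eviction. We know of no earlier lower bound on this traffic that holds for all policies. Work on advice and succinct predictions \cite{Mikkelsen,Antoniadis} counts bits flowing into the cache, and Yan and Gan \cite{YG} study its random bits. Squared logarithms also occur for the universal relation \cite{NPW} and in card guessing with small memory \cite{MN}. We do not use those results.

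Several of our tools are borrowed. Our reference policy is a batched form of the Partition algorithm of McGeoch and Sleator \cite{MS}. Its nested sets and potential follow the usual analysis of that algorithm, which is presented through shrinking lists in \cite{YG}. Young \cite{Young} studied randomized paging with extra slots. Describing a random choice by its rank in a shared order comes from channel simulation \cite{HJMR,LEG}. Our lower bound combines phases in the style of \cite{Fiat} with Kelly's betting argument \cite{Kelly}. Cache misses are a known covert channel in computer security \cite{Percival}.

\section{Control Overhead Model}\label{sec:model}

A cache $C$ has $k$ slots and starts empty. It serves, online, a request sequence $\sigma$ over a countably infinite catalog. The sequence is fixed before any random choices are made. A request for an item outside $C$ is a \emph{miss}, and the item must then be inserted. Items enter in no other way, but may be discarded at any request, before or after it is served. Let $\OPT=\OPT(\sigma)$ be the least number of misses of an offline cache with $k$ slots.

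The cache and the CRS share a random seed. The CRS is told the name of each missed item at no charge, and sees nothing of the hits. With each miss the cache sends a binary word from a prefix-free set. This set is determined by the seed and the \emph{transcript}, that is, the names and words received so far. It may consist of the empty word alone. Thus silence is free only when the CRS expects it.

The view $D$ of the CRS is a function of the seed and the transcript. Items of $C\setminus D$ are false negatives, and items of $D\setminus C$ are false positives. A protocol has \emph{distortion} $d$ if $|C\triangle D|\le d$ after every request. It has \emph{ratio} $r$ and \emph{overhead} $b$ if
\[
\E[\text{misses}]\le r\,\OPT+\kappa,\qquad
\E[\text{bits}]\le b\,\OPT+\kappa
\]
for every $\sigma$, with $\kappa$ independent of $\sigma$. Let $B(k,r,d)$ be the infimum of the overheads of protocols with ratio $r$ and distortion $d$. No protocol has $r<H_k$ \cite{Fiat}.

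Throughout, $k$ is sufficiently large and $\Lambda=\ln k$. Implied constants are absolute unless stated otherwise. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\ \hline\hline
$k$, $\Lambda$, $\ell$ & Cache size, $\ln k$, $\lceil\log_2k\rceil$\\
$C$, $D$ & Cache contents, view of the CRS\\
$r$, $b$, $d$ & Ratio, overhead, distortion\\
$V_c$ & Reference policy with $k+c-1$ slots\\
$s$ & Block size of an announcement\\ \hline
\end{tabular}
\caption{\textit{Notation}}\label{tab:notation}
\end{table}

The lower bound is the following lemma, proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lower}
Every protocol with ratio $r\ge H_k$, overhead $b$ and distortion $d$ satisfies
\[
2b\ln2\ \ge\ \Bigl(1-\frac1\Lambda\Bigr)\ln_+^2\frac{k}{r(1+rd)\Lambda^6}-O(\ln\Lambda).
\]
\end{lemma}

Informally, the adversary uses $k+c$ items and gradually shrinks the set of idle ones. When $u$ items are idle, pointing the CRS to one of them, with $r$ guesses allowed, takes about $\log(k/(ur))$ bits. This must be repeated whenever $u$ falls by a constant factor, down to $u\approx c$. Taking $c$ somewhat larger than $rd$ makes the information carried by the wrong entries negligible.

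\section{Tracking the Contents of a Cache}\label{sec:protocols}

\subsection{Announcing Evictions}

The cache privately simulates reference policies, which serve each request just before it does. We use the same symbol for a policy and its contents. The next lemma is proved in Appendix~\ref{app:reference}.

\begin{lemma}\label{lem:reference}
For each integer $c\ge1$ there is an online policy $V_c$ with $k+c-1$ slots that always holds the last requested item and has the following properties. Its random choices form a sequence of \emph{picks}. Each pick is uniform in an option set, and its time and option set are determined by the requests and the earlier picks. An item leaves $V_c$ only during a request at which it is picked. For every nonincreasing $\varphi\ge0$,
\[
\E\sum_{\rm picks}\varphi(v)\le(\OPT-k)_+\Bigl(\varphi(k)+\sum_{u=1}^{k-1}\frac{\varphi(u)}{u+c}\Bigr),
\]
where $v$ is the size of the option set. In particular, the expected number of picks is at most $H_k(\OPT-k)_+$.
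\end{lemma}

For the $n$th pick, let the seed give every item $x$ a fresh uniform priority $g_n(x)\in[0,1]$, and pick the option of least priority. Let $W$ be a set of at most $2k$ items known to both sides. To \emph{announce} the pick to $W$ with block size $s$, sort $W$ by $g_n$ and cut it into blocks of $s$ items. If $\rho$ members of $W$ have lower priority than the pick, the cache sends $i=1+\lfloor\rho/s\rfloor$. Both sides remove block $i$, if it exists. This removes at most $s$ items, including the pick if it was in $W$.

\begin{lemma}\label{lem:announce}
Suppose that whether the $n$th pick of $V_c$ is announced, and to which set, depends only on $\sigma$, on $g_1,\dots,g_{n-1}$, and on randomness independent of the priorities. Then the announcements have expected total length at most
\[
\Bigl(\frac1{2\ln2}\ln_+^2\frac{k}{cs}+O(\Lambda\ln\Lambda)\Bigr)\OPT .
\]
\end{lemma}

\begin{IEEEproof}
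Send the number of binary digits of $i$ in a fixed-length field, followed by the digits. This takes $\log_2i+O(\ln\Lambda)$ bits. An item precedes the least of $v$ options with probability at most $1/(v+1)$, so $\E\rho\le2k/v$. By concavity, the expected length is at most
\[
\varphi(v)=\frac{\ln_+(k/(vs))}{\ln2}+O(\ln\Lambda).
\]
Apply Lemma~\ref{lem:reference}. The term $\varphi(k)$ and the terms with $u\le c$ contribute $O(\Lambda)$. The others contribute at most
\[
\frac1{\ln2}\int_c^\infty\ln_+\frac{k}{us}\,\frac{du}{u}+O(\Lambda\ln\Lambda),
\]
and the integral equals $\frac12\ln_+^2(k/(cs))$.
\end{IEEEproof}

Picks will be announced in order, but possibly late. A pick that has been made and not yet announced is \emph{pending}. We use two facts.

\begin{itemize}
\item[(F1)] If $W$ gains items only when they are requested, and all announcements go to $W$, then every item of $W\setminus V_c$ is a pending pick.
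\item[(F2)] Call a maximal period that an item spends in $C$ a \emph{stay}. The number of stays during which the item is at some moment outside $V_1$ is at most the number of picks of $V_1$.
\end{itemize}
Both hold because an item is in the reference policy when it is requested, and leaves only by being picked. For (F1), announcing that pick removes the item from $W$ until its next request.

\subsection{Signaling Through Misses}

A \emph{pass} conveys $t\le k/2$ bits by using $t$ wrong entries. It starts at a miss that finds the cache full and the view exact. Call the contents at that moment $R$. The seed selects $t$ disjoint ordered pairs in $R$ uniformly at random. From each pair the cache discards the member indexed by one of its bits, and does not report this. The discarded item is a \emph{signal}.

Both sides maintain a set $W\supseteq C$ of size $k$, initially $R$. A request outside $W$, including the one that starts the pass, causes a \emph{blind eviction}: a uniform item of $W$, chosen by the seed, is removed from $W$ and $C$, and the requested item joins both. A miss on an item of $W$ must be the return of a signal. It is inserted in the slot that it left, and its name \emph{reveals} the bit to the CRS. The evolution of $W$ is independent of the signals, each of which is uniform in $R$.

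The view $D=W$ has at most one false positive per pair. For any pair we may instead omit from $D$, until its bit is revealed, the members that have remained in $W$ since the pass began. That pair then causes at most one false negative and no false positive.

\begin{lemma}\label{lem:blind}
Let $W$ start at $R$ and evolve by blind evictions on a fixed run of requests. Suppose the run contains at most $h$ distinct items outside $R$ and leaves at least $y>h$ items of $R$ unrequested. Then the expected number of blind evictions is at most $hk/(y-h)$.
\end{lemma}

\begin{IEEEproof}
After each request, $|R\setminus W|=|W\setminus R|\le h$. So each eviction removes one of the unrequested items with conditional probability at least $(y-h)/k$. These items never return, so at most $h$ of them are removed.
\end{IEEEproof}

\subsection{The Optimal Trade-off}

\begin{theorem}\label{thm:main}
Let $d\ge1$ be an integer and $r\ge2H_k$, or let $d=0$ and $r\ge H_k$. Then
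\[
B(k,r,d)=\frac1{2\ln2}\ln_+^2\frac{k}{r(1+rd)}+O(\Lambda\ln\Lambda).
\]
If $r\ge\Lambda^6$, the upper bound holds for any prescribed division of $d$ into false negatives and false positives.
\end{theorem}

\begin{IEEEproof}
A factor $\Lambda^{O(1)}$ inside the logarithm changes the main term by $O(\Lambda\ln\Lambda)$. Hence Lemma~\ref{lem:lower} gives the lower bound. For the upper bound we give three protocols. In each, the number of misses is at most $k$ plus the number of discards.

\emph{Case 1: $d=0$.} Consider first a cache $W$ with $k+c-1\le2k$ slots. At a miss that finds $W$ full, announce pending picks of $V_c$, oldest first, until a slot is free. The missed item lies in $V_c\setminus W$, so $W\setminus V_c$ is nonempty while $W$ is full. By (F1) the pending picks do not run out. The CRS sees when a slot is freed, so the message is self-delimiting. Nothing that happens to $W$ before the $n$th announcement depends on $g_n,g_{n+1},\dots$, so Lemma~\ref{lem:announce} applies. The expected number of discards is at most $sH_k\OPT$.

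Taking $c=1$, $s=\lfloor r/H_k\rfloor$ and $C=D=W$ settles this case.

\emph{Case 2: $d\ge1$ and $2H_k\le r<\Lambda^6$.} We may assume $d\le k$. Simulate the cache $W$ of Case 1 with $c=d+1$ and $s=1$, and let $D=W$. The real cache discards whatever leaves $W$. If it is still full at a miss, it discards an item outside an independent copy of $V_1$.

Since $C\subseteq W$, the CRS sees every miss of $W$. The size of $W\setminus C$ grows only at a discard of the second kind, and that request ends with $|C|=k$. So the distortion is at most $d$. By (F2), the expected number of discards is at most $2H_k\OPT$. Lemma~\ref{lem:announce} gives the overhead.

\emph{Case 3: $d\ge1$ and $r\ge\Lambda^6$.} We may assume $r^2d\le k$. Otherwise decrease $r$, but not below $\Lambda^6$, and then $d$, until $k/2\le r^2d\le k$. This changes the main term by $O(1)$. Put
\[
s=\lfloor r/(2H_k)\rfloor,\qquad c=d\lfloor r/\Lambda^6\rfloor .
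\]
Then $d\le c\le k/\Lambda^{12}$ and $cs\ge r^2d/\Lambda^8$. Simulate $V_c$ and $V_1$ independently.

The protocol uses \emph{rounds}, each made of $\ell$ passes. Outside passes $D=C$, and a miss uses a free slot if there is one. At a miss outside a round that finds $C$ full, the cache sends one bit saying whether $V_c$ has a pending pick. If it does, the oldest is announced to $C$, and the step is repeated while $C$ is full. If it does not, a round begins.

At the start of a round, $C\subseteq V_c$ by (F1), and $C\setminus V_1\ne\emptyset$. The cache sends $t=\min(|C\setminus V_1|,d)$ in unary and chooses $t$ \emph{targets} in $C\setminus V_1$. Each has an $\ell$-bit name, its position in the current $C$. Put $a=t$ if $t<d$, and $a=c$ if $t=d$.

The $i$th pass conveys the $i$th bit of every name. It closes just after the request causing its $X$th blind eviction, where $X=\lceil a\Lambda^3\rceil$. The cache then sends the unrevealed bits explicitly, which makes the view exact again. The next pass starts at the next miss that finds $C$ full. After the last pass, both sides discard the targets. The distortion is at most $d$ and can be divided as prescribed.

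\emph{Misses.} Each stay is targeted at most once. By (F2),
\begin{equation}\label{eq:targets}
\E\sum_{\rm rounds}t\le H_k\OPT .
\end{equation}
Since $a/t\le c/d$, a round makes at most $t+\ell(t+X)=O(tr/\Lambda^2)$ discards. The expected number of discards is therefore at most $H_k(s+O(r/\Lambda^2))\OPT\le r\,\OPT$.

\emph{Announcements and headers.} Before the $n$th announcement, the protocol uses $V_c$ only through earlier announcements and the times of the first $n$ picks. So Lemma~\ref{lem:announce} applies and gives the claimed main term. The one-bit flags and the unary headers cost $O(H_k)\OPT$ in expectation, by Lemma~\ref{lem:reference} and \eqref{eq:targets}.

\emph{Unrevealed bits.} Call a round \emph{busy} if the misses and picks of $V_1$ and $V_c$ during it number at least $a\Lambda$ in total. A round has at most $t\ell\le2a\Lambda$ unrevealed bits. Rounds are disjoint in time, so the busy ones contribute $O(H_k)\OPT+O(k)$ in expectation.

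In a round that is not busy, each pass contains at most $h=2a\Lambda$ distinct items outside its initial set $R$. To see this, let $V=V_1$ if $t<d$ and $V=V_c$ otherwise, and let $K$ be the capacity of $V$. When the round starts, $K-k+|C\setminus V|\le a$. The left side grows by at most one for each pick of $V$, and at the start of a pass it bounds $|V\setminus R|$. Any other requested item outside $R$ causes a miss of $V$. This gives at most $a+a\Lambda\le h$ items.

Now condition on the past at the start of a pass. Let $I$ be the longest run of requests from that point that has at most $h$ distinct items outside $R$ and leaves at least $k/\Lambda$ items of $R$ unrequested. By Lemma~\ref{lem:blind}, blind eviction on $I$ makes at most $4a\Lambda^2$ evictions in expectation. So the pass closes within $I$ with probability at most $4/\Lambda$.

Suppose it closes later, having seen at most $h$ distinct items outside $R$. Then the items of $R$ that were unrequested or blindly evicted during the pass number at most $k/\Lambda+X\le2k/\Lambda$. Every unrevealed signal is among them. This set, and the event just described, are independent of the signals.

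Hence the expected number of bits sent at the close of the pass, counted only when it saw at most $h$ outside items, is at most $4t/\Lambda+2t/\Lambda$. Summing over the $\ell$ passes and using \eqref{eq:targets} gives $O(H_k)\OPT$.
\end{IEEEproof}

\subsection{Operating Without Messages}

Call a protocol \emph{silent} if it never sends a bit. The error term in Theorem~\ref{thm:main} hides this regime, so we treat it separately.

\begin{theorem}\label{thm:silent}
The best ratio of a silent protocol with distortion $0$ lies between $k/2$ and $k$. With distortion $1$ it lies between $\sqrt k/\Lambda^4$ and $O(\sqrt k\,\Lambda^{3/2})$. The one error may be required to be a false positive, or to be a false negative.
\end{theorem}

\begin{IEEEproof}
\emph{Distortion $0$.} FIFO is silent and has ratio $k$ \cite{ST}. For the lower bound take $k+1$ items. In each phase choose a uniform item $z$ and sweep $k+1$ times through the others in a fixed order. After filling, the offline cache pays at most one miss per phase.

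Here $C=D$ is determined by the seed and the misses. So until $z$ is first absent, the run agrees with a comparison run whose sweeps include $z$. Rank the items by their first absence during the phase in the comparison run, with items never absent last and ties broken in a fixed way. This ranking does not depend on $z$. Let $z$ have rank $i$. If $z$ is present throughout the first $k$ sweeps, each of them has a miss. Otherwise every item of lower rank is absent at some time before the last sweep, and is then missed. In both cases there are at least $i-1$ misses, and the mean of $i-1$ is $k/2$.

\emph{Distortion $1$, lower bound.} Lemma~\ref{lem:lower} with $b=0$ gives $r(1+r)\ge k/\Lambda^7$.

\emph{Distortion $1$, upper bound.} Put $N=\lfloor k/4\rfloor$ and $h=\lfloor\sqrt{N/(8\ell)}/H_k\rfloor$. The protocol runs in \emph{epochs}. Each starts with an empty cache and a fresh copy of $V_1$, and ends by emptying the cache after the request causing its $N$th blind eviction.

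Within an epoch, every miss outside a pass that finds the cache full starts a pass with $t=1$. The pass lasts until its bit is revealed. Groups of $\ell$ passes form rounds. As before, each round names one target, chosen in $C\setminus V_1$ at its start and discarded at its end. If a signal is blindly evicted before it returns, it is \emph{lost}, and the pass continues to the end of the epoch. The CRS can follow all this without messages. Every pass contains a blind eviction, so an epoch has at most $k+3N\le2k$ misses.

Condition on the past at the start of an epoch. Let $I$ be the longest run of requests from that point with $\OPT(I)\le k+h$. We claim that the epoch ends within $I$ with probability at most $1/2$.

Each blind eviction loses a signal with probability at most $1/k$, so some signal is lost with probability at most $1/4$. By (F2) and Lemma~\ref{lem:reference}, the expected number of passes begun in $I$ is at most $\ell hH_k$. For such a pass, let $Q$ be the number of blind evictions that $W$ would make before the signal is requested or $I$ ends, truncated at $N$.

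Order $R$ by next request in $I$, with unrequested items last. The position $y$ of the signal, counted from the end, is uniform on $\{1,\dots,k\}$. Since $I$ has at most $k+h$ distinct items and they include $R$, Lemma~\ref{lem:blind} gives, conditionally on the past of the pass,
\[
\E Q\le\frac hkN+\sum_{y=h+1}^k\frac{h}{y-h}\le2hH_k .
\]
So $\E\sum Q\le2\ell h^2H_k^2\le N/4$. If the epoch ends within $I$ and no signal is lost, then $\sum Q\ge N$. Markov's inequality proves the claim.

An epoch that does not end within $I$ is either the last one or contains a run on which the offline cache misses more than $h$ times. Hence the expected number of epochs is at most $2(\OPT/h+1)$. The ratio is at most $4k/h=O(\sqrt k\,\Lambda^{3/2})$.
\end{IEEEproof}

\section{Application to the Total Cost}\label{sec:cost}

As in \cite{AWS}, we now add the download and update costs. Let a control bit cost $1$ and a download cost $w\ge1$. We compare the expected total with $w\,\OPT$, again up to an additive constant.

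\begin{theorem}\label{thm:cost}
Fix $\epsilon>0$ and let $d\le k^{1-\epsilon}$. The best competitive ratio for the total cost at distortion $d$ is $\Theta(\Lambda+\Lambda^2/w)$, with constants depending on $\epsilon$.
\end{theorem}

\begin{IEEEproof}
The exact protocol with ratio $H_k$ gives the upper bound. A protocol with total-cost ratio $\gamma$ has ratio $\gamma$ and overhead $w\gamma$. So $\gamma\ge H_k$, and either $\gamma\ge\Lambda^2$ or $w\gamma\ge B(k,\Lambda^2,d)=\Omega(\Lambda^2)$.
\end{IEEEproof}

In this range, eviction reports change the order of the optimal cost exactly when a download is worth $o(\log k)$ bits. This supports the conclusion of \cite{AWS} that updates are cheap for large items. They are nevertheless unavoidable. By Theorem~\ref{thm:main}, an exact $H_k$-competitive protocol needs $(\frac12-o(1))\log_2k$ bits for each of its own misses in the worst case. An exact protocol limited to $O(1)$ bits per miss has ratio $\Omega(\log^2k)$.

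LRU is far from this trade-off. Take $k+1$ items, with $p$ absent. Request the cached items in a uniformly random order $x_1,\dots,x_k$, and then request $p,x_1,\dots,x_{k-1}$. LRU evicts $x_1,\dots,x_k$ in turn. An exact CRS can predict each missed name, so it must learn the order from the messages. When the phase is repeated, the offline cache pays one miss per phase. Thus LRU with an exact view has overhead at least $\log_2k!$, although its ratio is no better than that of FIFO.

\section{Conclusion and Future Work}\label{sec:conclusion}

When the replacement policy is part of the design, the control traffic of a cache in our model is given by \eqref{eq:main}. Distortion helps in two ways. It excuses some reports, and it opens a second channel through the misses.

Theorem~\ref{thm:silent} leaves a polylogarithmic gap. For larger $d$, Lemma~\ref{lem:lower} shows that silent protocols have ratio at least $\sqrt{k/d}/\Lambda^4$, and we have not matched this bound. It would also be useful to treat protocols that can send or withhold a message at no charge, and networks in which the CRS needs to locate only one of several copies.

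\appendices

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Put $L=\ln\bigl(k/(r(1+rd)\Lambda^6)\bigr)$. We may assume $L>0$. Let
\begin{gather*}
c=1+\lceil rd\Lambda^3\rceil,\qquad n=k+c\le2k,\qquad T=2\lceil r\rceil,\\
q=e^{-1/\Lambda},\qquad J=\Bigl\lfloor\Lambda\ln\frac{k}{8c\Lambda}\Bigr\rfloor\le\Lambda^2 .
\end{gather*}

\emph{The requests.} We use $n$ items and independent phases. In a phase, each item $x$ gets an independent label $Y_x\in\{1,2,\dots\}$ with $\Pr(Y_x>j)=q^j$. The items of $U_j=\{x:Y_x>j\}$ are \emph{idle} in step $j$, and the others are \emph{active}. Step $j\le J$ is executed if $|U_j|\ge c$, so the executed steps are $1,\dots,J^*$ for some $J^*\ge0$. A step consists of $Tn$ independent uniform \emph{draws} of an item. A drawn item is requested if it is active, and skipped otherwise.

Some $c$ items are never requested in the phase. Hence $P$ phases have $\OPT\le k+cP$. Also $8c\Lambda\le\E|U_J|\le48c\Lambda$, so a Chernoff bound gives $\Pr(J^*<J)\le1/k$.

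Fix a phase. Let $\beta$ be its number of bits, $\mu$ its number of misses, and $\mu_j$ the number of misses in step $j$. An item is \emph{probed} when it is drawn while outside $C$. Let $Z$ be the set of items probed in the phase. A draw is \emph{exceptional} if the item is in $C\triangle D$ just before it. The number $\xi$ of exceptional draws satisfies $\E\xi\le JTd$.

Define
\[
f(y)=1+\frac{\mathbf 1[2\le y\le J+1]}{rJ\Pr(Y_x=y)},\qquad
F=\sum_{x\in Z}\ln f(Y_x).
\]
Then $f\ge1$ and $\E f(Y_x)=1+1/r$. We bound $\E F$ from above by the communication, and from below by the quality of the cache.

\emph{Upper bound on $\E F$.} Condition on all randomness of the protocol, on the earlier phases, and on all $JTn$ draws. Only the labels remain random.

Consider a decoder that receives as advice the value $J^*$, the set of exceptional draws, and a bit string. It replays the draws while maintaining $D$. From $D$ and the advice it knows whether a draw is a probe. If so, it looks up the item's label, and thereby learns whether the draw is a miss. At a miss it parses the next word from the string and updates $D$. It stops if the advice is inconsistent or cannot be parsed. With the true advice, it looks up exactly the labels of $Z$.

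Let $M$ be the product of $f(Y_x)/(1+1/r)$ over the distinct items looked up. For any fixed advice $\E M=1$, since each new label is independent of those seen before.

Now choose the advice at random, independently of the labels. Take $J^*$ uniform on $\{0,\dots,J\}$, make each draw exceptional with probability $\eta=d/n\le1/2$, and use an infinite string of fair bits. For any labels, this advice agrees with the true advice, including its $\beta$ bits, with probability at least
\[
\pi=(J+1)^{-1}\eta^{\xi}(1-\eta)^{JTn}2^{-\beta},
\]
where $0^0=1$. So the true run satisfies $\E[\pi M]\le1$, and Jensen's inequality gives $\E\ln M\le\E\ln(1/\pi)$. Removing the conditioning,
\begin{align}
\E F&\le\E\beta\ln2+\frac{\E|Z|}{r}+\ln(J+1)+JTd(\ln n+2)\nonumber\\
&\le\E\beta\ln2+\frac{\E|Z|}{r}+O(c+\ln\Lambda).\label{eq:Fupper}
\end{align}

A probed item stays outside $C$ until it is missed. So if $J^*=J$, each item of $Z$ is missed in the phase, or lies in $U_J$, or is not drawn in step $J$. Therefore
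\begin{equation}\label{eq:Z}
\E|Z|\le\E\mu+\E|U_J|+ne^{-T}+\frac nk=\E\mu+O(c\Lambda).
\end{equation}

\emph{Lower bound on $\E F$.} Let $Z_j$ be the set of idle items probed in step $j$. Let $i_j$ be the number of idle items outside $C$ halfway through that step. If the step is not executed, put $Z_j=\emptyset$ and $i_j=0$.

At least $c$ items are always outside $C$, and an idle one stays outside for the rest of the step. So before each draw in the first half, at least $c-i_j$ active items are outside $C$. Since $T/2\ge r$, this gives
\[
\E i_j\ge c(1-1/k)-\E\mu_j/r .
\]
Each of the $i_j$ items is drawn in the second half with probability at least $1-e^{-T/2}\ge1-1/k$. Hence
\begin{equation}\label{eq:Zj}
\E|Z_j|\ge c(1-2/k)-\E\mu_j/r .
\end{equation}

The cache is online, so $Z_j$ depends on the labels only through $U_1,\dots,U_j$. Given these sets, each member of $Z_j$ has label $j+1$ with probability $1-q$. Since $\Pr(Y_x=j+1)\le q^j/\Lambda$,
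\[
\ln f(j+1)\ge w_j:=\bigl(j/\Lambda-\ln(r\Lambda)\bigr)_+\qquad(1\le j\le J).
\]
The sets $\{x\in Z_j:Y_x=j+1\}$ are disjoint, so
\[
\E F\ge(1-q)\sum_{j=1}^Jw_j\,\E|Z_j| .
\]
We have $(1-q)w_j\le1$ and $1-q\ge\Lambda^{-1}(1-1/(2\Lambda))$. Comparison with an integral gives
\[
\frac1\Lambda\sum_{j=1}^Jw_j\ge\frac12\bigl(J/\Lambda-\ln(r\Lambda)\bigr)_+^2\ge\frac{L^2}2,
\]
where the last step uses $c\le(1+rd)\Lambda^3$. With \eqref{eq:Zj},
\begin{equation}\label{eq:Flower}
\E F\ge c\Bigl(1-\frac1\Lambda\Bigr)\frac{L^2}{2}-\frac{\E\mu}{r}.
\end{equation}

\emph{Conclusion.} Since $r\ge\Lambda$, inequalities \eqref{eq:Fupper}, \eqref{eq:Z} and \eqref{eq:Flower} show that every phase satisfies
\[
\E\beta\ln2+\frac{2\,\E\mu}{r}\ge c\Bigl(1-\frac1\Lambda\Bigr)\frac{L^2}{2}-O(c+\ln\Lambda).
\]
Sum over $P$ phases, divide by $cP$, and let $P\to\infty$. The upper limit of the left side is at most $b\ln2+2$, which proves the lemma. \hfill$\blacksquare$

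\section{Proof of Lemma~\ref{lem:reference}}\label{app:reference}

\emph{The policy.} It keeps a set $S$ and nested \emph{pools} $N_1\subseteq\dots\subseteq N_m\subseteq S$, oldest first. These depend only on the requests, and between requests $|N_j|>jc$. Pool $j$ owns a random set $G_j$ of $c$ items with
\[
G_j\subseteq A_j:=N_j\setminus(G_1\cup\dots\cup G_{j-1}).
\]
The contents are $V_c=S\setminus(G_1\cup\dots\cup G_m)$. Initially $S=\emptyset$ and $m=0$. A request for $p$ is served as follows.

\begin{enumerate}
\item If $p\notin S$, the request is \emph{new}. If $|V_c|=k+c-1$, open a pool $N_{m+1}=S$ and form $G_{m+1}$ by $c$ picks without replacement from $V_c$. In either case, then add $p$ to $S$.
\item If $p\in S$, remove $p$ from every pool. For $j=1,\dots,m$ in turn, if an item of $G_j$ is no longer in $A_j$, replace it by a pick from $A_j\setminus G_j$. Finally take the largest $j$ with $|N_j|=jc$, if there is one. \emph{Retire} pools $1,\dots,j$ by deleting $N_j$ from $S$ and from the later pools, and renumber.
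\end{enumerate}

Consider rule 2. By induction on $j$, the new $G_1\cup\dots\cup G_j$ contains the old one except for $p$: an item other than $p$ leaves $G_j$ only when an older pool has taken it. So $A_{j+1}$ gains no item. As $|A_j|=|N_j|-(j-1)c$, the set $A_j$ loses one item if $p$ was in $N_j$, and none otherwise. It keeps at least $c$ items, so the replacement is possible.

At retirement $N_j=G_1\cup\dots\cup G_j$, so $V_c$ and the later sets $A_{j'}$ are unchanged. Thus the policy holds $p$ after the request, loads nothing else, evicts only picked items, and respects its capacity.

\emph{The picks of one pool.} The $c$ opening picks each have at least $k$ options. Condition on all picks of the older pools, which do not depend on this pool. Then $A_j$ runs through a fixed decreasing chain of sets, starting at size $k+c-1$. By symmetry and induction, $G_j$ is always a uniform $c$-subset of $A_j$. When $|A_j|$ falls from $u+c$ to $u+c-1$, the pool therefore makes a pick with probability $c/(u+c)$, and that pick has $u$ options. Its expected contribution is at most
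\[
c\Bigl(\varphi(k)+\sum_{u=1}^{k-1}\frac{\varphi(u)}{u+c}\Bigr).
\]

\emph{The number of pools.} Rule 2 does not change $|V_c|$. So after $\nu$ new requests, $\lfloor(\nu-k)_+/c\rfloor$ pools have been opened. It remains to show $\nu\le\OPT$.

Let $O$ be the contents of an optimal offline cache, which serves each request first and then holds $p$. With $N_0=\emptyset$, put
\[
\Psi=|O\setminus S|+\max_{0\le j\le m}\bigl(jc-|N_j\setminus O|\bigr).
\]
Then $\Psi\ge0$, and initially $\Psi=0$. An offline eviction does not increase $\Psi$, and an offline insertion increases it by at most one. Removing $p\in O$ from the pools leaves $\Psi$ unchanged.

Retiring pools $1,\dots,j$ raises $|O\setminus S|$ by $|N_j\cap O|$. It lowers each term of the maximum with index at least $j$ by the same amount, and deletes the other terms. So it does not increase $\Psi$.

A newly opened pool has $k-1+(m+1)c$ items. At most $k-1$ of them are in $O$, because $p\in O$ is not among them. Its term in the maximum is therefore at most zero. Finally, each new request lowers $|O\setminus S|$ by one. Hence $0\le\Psi\le\OPT-\nu$. \hfill$\blacksquare$

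\end{document}
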